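# The Guarantee $1+\ln\rho$ of Round and Approx Is Best Possible, with Applications to Vector Packing

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Round and Approx method of Bansal, Caprara and Sviridenko takes a "subset-oblivious" $\rho$-approximation algorithm for a set covering problem, together with an approximation scheme for its LP relaxation, and achieves an asymptotic guarantee arbitrarily close to $1+\ln\rho$. We show that, unless P=NP, this general guarantee cannot be lowered for any $\rho>1$. The examples are two natural forms of vector packing in fixed dimension.

In the first, the largest demand of every item is for one of $d\ge2$ designated resources, and there is an arbitrary constant number of other resources. Here $1+\ln d$ is the exact threshold of asymptotic approximability, unless P=NP. For $d=2$ the threshold is $1.693\ldots$

In the second, there are $d$ resources and no demand exceeds $1/B$, for an integer $B\geq1$. We give a polynomial-time algorithm with asymptotic guarantee $1+(\ln d+1)/B$. For all sufficiently large $d$ and every $B$, we prove NP-hardness within $1+(\ln d-O(\ln\ln d))/B$.

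Both lower bounds hold unconditionally for the integrality gap of the configuration LP. They also hold unconditionally for the value $1+\ln\rho$ of any subset-oblivious algorithm with non-negative weights, so the method cannot be boosted by applying it to itself.

## 1 Introduction

We determine how much room for improvement is left in the *Round and Approx* (R&A) method of Bansal, Caprara and Sviridenko [5]. The method samples configurations from a solution of the LP relaxation and passes the uncovered items to a subset-oblivious algorithm of ratio $\rho$. Sampling $\alpha$ times the LP value leads to the ratio $\alpha+\rho e^{-\alpha}$, whose minimum is $1+\ln\rho$.

In $d$-Dim Vector Packing, vectors in $[0,1]^d$ must be split into as few bins as possible, with load at most 1 in every coordinate of every bin. Here R&A applies with $\rho$ arbitrarily close to $d$. We study two variants of this problem, always with a fixed number of coordinates.

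The first variant has $d$ *dominant resources*, a term we borrow from [12]. There may be further coordinates, but the largest entry of each item is found among the first $d$. An example is a workload in which every job is bound by CPU or by memory, and also uses a share no larger of several other resources.

The second variant has *bounded entries*: no item uses more than a fraction $\delta$ of any resource. This describes machines that are much larger than the jobs. The relevant parameter turns out to be $B:=\lceil1/\delta\rceil$, the least number of items that can exhaust a resource.

### Literature review

For constant $d$, the asymptotic guarantee $d+\varepsilon$ of Fernandez de la Vega and Lueker [10] was lowered to $O(\ln d)$ by Chekuri and Khanna [8], and to $1+\ln d+\varepsilon$ in [5]. Bansal, Eliáš and Khan [6] obtained $(d+1)/2+\varepsilon$, and showed that algorithms based on rounding the items to constantly many types cannot beat $d$. They also claimed $\ln(d+1)+0.807+\varepsilon$, but Kulik, Mnich and Shachnai [15] found a flaw in that analysis. The guarantees proved in [15] are $4/3+\varepsilon$ for $d=2$ and $1+\ln d-\chi(d)+\varepsilon$ in general, where $\chi(d)$ is small and positive. Thus R&A can be beaten on individual problems, which suggests asking whether its general guarantee can be beaten.

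On the negative side, there is no asymptotic approximation scheme for $d=2$ unless P=NP (Woeginger [23], with a correction by Ray [19]). Sandeep [21] proved NP-hardness within $c\ln d$, for some constant $c>0$ and large $d$. This identifies the order of growth, but neither the coefficient of the logarithm nor the additive term.

Bounded entries have been studied in the online setting by Azar et al. [2, 3], where the competitive ratio behaves roughly like $d^{1/B}$, and recently in a related scheduling model [4]. For the offline problem in fixed dimension, we know of no earlier bounds that match as functions of both $d$ and $B$.

### Contribution and outline

Sections 3 and 4 develop a general construction of Vector Packing instances. In its simplest form, a bin holds either a subset of one of several prescribed sets of $N$ items, or fewer than $N/\rho$ items. The prescribed sets are chosen so that it is NP-hard to cover items faster than random sampling does. The trade-off $\alpha+\rho e^{-\alpha}$ is then imposed on every polynomial-time algorithm, unless P=NP.

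Section 5 treats $d\ge2$ dominant resources. The algorithm of [5] keeps its guarantee $1+\ln d+\varepsilon$ for any constant number of further resources. We show that $1+\ln d-\varepsilon$ is NP-hard once that number is large enough in terms of $d$ and $\varepsilon$. So the values $1.693\ldots$, $2.098\ldots$, $2.386\ldots$ obtained in [5] are exact thresholds for this variant, and the improvements of [6, 15] cannot extend to it unless P=NP.

Sections 6 and 7 treat bounded entries. A new subset-oblivious algorithm leads to the guarantee $1+(\ln d+2)/B$, and to $1+(\ln d+1)/B$ when $\delta=1/B$. For large $d$ we prove the lower bound
$$1+\frac{\ln d-O(\ln\ln d)}{B},$$
with a hidden constant that does not depend on $B$. Unless P=NP, the best ratio therefore exceeds 1 by $(1\pm o(1))(\ln d)/B$ as $d\to\infty$, uniformly in $\delta$. For example, it is about $\ln d$ for unrestricted items, and about $\frac12\ln d$ when all entries are at most $0.99$. Taking $d$ of order $\rho^B$ with $B$ large shows that $1+\ln\rho$ is tight for every real $\rho>1$.

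Each lower bound comes with an equal integrality gap, and with an unconditional bound on subset-oblivious algorithms. The latter answers the question, raised at the end of [5], of whether R&A could be boosted by using it as its own subroutine.

Several ingredients come from earlier work.

- Our starting point is Feige's reduction [9], used with constant parameters as in Trevisan [22]. Balancing its coverage bound against a price for uncovered elements goes back to Guha and Khuller [13].
- Hard set systems with intersections of size at most one were first built in [16]. The idea of embedding such systems, with bounded degree, in a constant number of coordinates is Sandeep's [21].
- Lemma 1 is a variant of the order-dimension argument of Füredi and Kahn [11]. Items that differ only by tiny perturbations are a standard device in this area; see [6, 23].

The main new device is a sparse family of coordinates, each of which inspects the contents of a bin only when about $B$ items nearly fill it.

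## 2 Preliminaries

An instance $I$ consists of items $i$ with rational vectors $t_i\in[0,1]^d$. We write $\|t_i\|$ for the largest entry of $t_i$, $[n]$ for $\{1,\dots,n\}$, and $w(S)$ for $\sum_{i\in S}w_i$. The instance is *$\delta$-bounded* if $\|t_i\|\le\delta$ for all $i$. A *configuration* is a set of items that fits in one bin.

Let $\mathrm{opt}(I)$ be the least number of configurations covering $I$, and $\mathrm{lp}(I)$ the least total weight of a fractional cover. For fixed dimension this *configuration LP* has a polynomial-time approximation scheme (PTAS) [5, Section 5]. An algorithm has *asymptotic guarantee* $\rho$ if it uses at most $\rho\,\mathrm{opt}(I)+O(1)$ bins. The *asymptotic integrality gap* of a class of instances is the infimum of the $\rho$ for which $\mathrm{opt}(I)\le\rho\,\mathrm{lp}(I)+O(1)$ on the class.

The next definition is from [5]. We take the weights to be non-negative, as they are in all the applications there. We write $\mathrm{appr}(S)$ for the number of bins the algorithm uses on a subset $S$ of $I$.

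**Definition 1** *An algorithm is $\rho$-subset-oblivious if for every $\varepsilon>0$ there are constants $k,\psi,\kappa$ such that each instance $I$ has weight vectors $w^1,\dots,w^k\ge0$ satisfying:*

*(i) $w^j(C)\le\psi$ for all $j$ and all configurations $C$;*

*(ii) $w^j(I)\le\mathrm{opt}(I)$ for all $j$;*

*(iii) $\mathrm{appr}(S)\le\rho\max_jw^j(S)+\varepsilon\,\mathrm{opt}(I)+\kappa$ for all $S\subseteq I$.*

We call such an algorithm *explicit* if it runs in polynomial time, $\psi=1$, and the weights are computable in polynomial time. When $\psi=1$, Property (ii) follows from Property (i).

**Theorem 1 ([5])** *Suppose that a class of Vector Packing instances of fixed dimension has an explicit $\rho$-subset-oblivious algorithm. Then, for every $\varepsilon>0$, a deterministic polynomial-time algorithm packs each instance of the class into $(1+\ln\rho+\varepsilon)\,\mathrm{lp}(I)+O(1)$ bins.*

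In [5, Theorem 7] the bound is written in terms of $\mathrm{opt}(I)$. The form above follows from Lemma 11 of that paper, which finds $(\alpha+\varepsilon)\,\mathrm{lp}(I)+O(1)$ configurations leaving a set $S$ with $\max_jw^j(S)\le e^{-\alpha}\max_jw^j(I)+O(1)$. Indeed, $\psi=1$ gives $w^j(I)\le\mathrm{lp}(I)$, and Next Fit on the sizes $\|t_i\|$ gives $\mathrm{opt}(I)\le2d\,\mathrm{lp}(I)+1$.

Our lower bounds always come in three forms, so we give the combination a name.

**Definition 2** *A class of instances has barrier $\Lambda$ if:*

*(1) unless P=NP, no polynomial-time algorithm has asymptotic guarantee below $\Lambda$;*

*(2) the asymptotic integrality gap is at least $\Lambda$;*

*(3) every $\rho$-subset-oblivious algorithm, whatever its running time, satisfies $1+\ln\rho\ge\Lambda$.*

A *Label Cover* instance is a bipartite graph on $V\cup W$, with alphabets $\Sigma_V,\Sigma_W$ and a map $\pi_{vw}:\Sigma_V\to\Sigma_W$ for each edge. A labeling of the vertices satisfies edge $vw$ if $\pi_{vw}$ sends the label of $v$ to the label of $w$. The *value* is the largest fraction of edges satisfied by one labeling.

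**Theorem 2 ([1, 9, 20])** *There is a constant $c$ such that, for every $\xi\in(0,1/2]$, it is NP-hard to distinguish value 1 from value at most $\xi$. This holds for biregular instances whose degrees and alphabet sizes depend only on $\xi$ and are at most $\xi^{-c}$.*

## 3 The General Construction

The construction takes two inputs: a set system, and a family of tests of constant size.

**Definition 3** *An $(N,r)$-system consists of a ground set $\Omega$, partitioned into roles $\Omega_1,\dots,\Omega_N$ of a common size $z$, and a family $\mathcal A$ of subsets of $\Omega$. Two distinct elements are adjacent if some set contains both. We require that:*

- *every set has exactly one element of each role;*
- *every element lies in at most $r$ sets;*
- *any two or more pairwise adjacent elements lie in a common set.*

**Definition 4** *Let $1\le s<m\le N$ and $M\ge1$ be integers. A family $\mathcal H$ of $s$-subsets of $[N]$ is a test family for $(N,m,s,M)$ if:*

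*(a) for every integer vector $x\in\mathbb Z^N$ with all entries at least $1-M$, some entry at least 2, and $x([N])\ge m$, there is $H\in\mathcal H$ with $x(H)>s$;*

*(b) for every $X\subseteq[N]$ with $|X|\ge m$ and all distinct $\ell,\ell'\in X$, there is $H\in\mathcal H$ with $\ell\in H\subseteq X\setminus\{\ell'\}$.*

All parameters other than $z$ are constants. We first show that a few linear orders can certify all non-adjacencies.

**Lemma 1** *Given an $(N,r)$-system, one can find in polynomial time $O(r^2\ln(rN))$ linear orders of $\Omega$ with the following property. If $u\in\Omega_\ell$ and $v\notin\Omega_\ell$ are not adjacent, then in some order $u$ precedes all neighbors of $v$ in $\Omega_\ell$.*

**Proof** Each element has fewer than $rN$ neighbors. Hence we can color $\Omega$ greedily with $Q:=(rN)^2$ colors so that elements with a common neighbor get different colors.

Form a random set $F$ of colors by including each color with probability $1/(r+1)$. It contains a given color and avoids $r$ other given colors with probability at least $1/(e(r+1))$. There are fewer than $Q^{r+1}$ such requirements, so some $\lceil e(r+1)^2\ln Q\rceil$ sets $F$ meet all of them. These sets depend only on $r$ and $N$.

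Fix a numbering of $\Omega$. For each $F$ take two orders, both beginning with the elements whose color is in $F$. One lists these elements by increasing number, the other by decreasing number.

The element $v$ has at most $r$ neighbors in $\Omega_\ell$, and at most one of them, say $u'$, has the color of $u$. Choose $F$ containing the color of $u$ and avoiding the colors of the remaining neighbors. Both of its orders put $u$ before those neighbors, and one of them also puts $u$ before $u'$. $\square$

We now define the instance $I(\mathcal A,\mathcal H)$. Each element $v$ gives a *bundle* of $M$ items $(v,1),\dots,(v,M)$, which inherit the role of $v$. Item $(v,1)$ is the *leader* of the bundle. The case $M=1$ contains the main idea, and larger $M$ is needed only for very small entries. Let
$$n:=Nz,\qquad b:=sM,\qquad R:=N+M,\qquad\theta:=b^{-2}R^{-n-1}.$$
Fix a bijection $\iota:\Omega\to[n]$, and put $c_1:=1-M$ and $c_k:=1$ for $2\le k\le M$. There are two kinds of coordinates.

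1. *Bundle coordinates* $(H,+)$ and $(H,-)$, for $H\in\mathcal H$. An item $(v,k)$ with role in $H$ has entry $1/b\pm\theta c_kR^{\iota(v)}$. All other items have entry 0.

2. *Order coordinates* $(H,\ell,\prec)$, for $H\in\mathcal H$, $\ell\in H$ and each order $\prec$ of Lemma 1. Let $\mathrm{rk}(u)\in[n]$ be the position of $u$ in $\prec$. Let $f(v)$ be the least position of a neighbor of $v$ in $\Omega_\ell$, or $n+1$ if there is none. The entries are:
   - $1/b-\theta NR^{\mathrm{rk}(u)}$ for the leader of $u\in\Omega_\ell$;
   - $1/b$ for every other item with role in $H$;
   - $\theta R^{f(v)}$ for the leader of an element $v$ with role outside $H$;
   - 0 for the remaining items.

The instance can be written down in polynomial time. Its dimension is
$$O\big(|\mathcal H|\,s\,r^2\ln(rN)\big),\tag{1}$$
independently of $z$. Every term containing $\theta$ is at most $b^{-2}$ in absolute value, and $c_1=0$ when $M=1$. Hence
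$$\text{all entries lie in }[0,1/s]\text{ if }M=1,\text{ and in }[0,1/(sM-1)]\text{ if }M\ge2.\tag{2}$$
Call a configuration *crowded* if it has at least $N(M-1)+m$ items.

**Lemma 2** *For every $A\in\mathcal A$, the bundles of the elements of $A$ together form a configuration. Conversely, for every crowded configuration $C$ there is a subset $A_C$ of a set of $\mathcal A$ such that $|A_C|\ge m$, $C$ contains the bundles of all elements of $A_C$, and*
$$|C|\le N(M-1)+|A_C|.$$

**Proof** The bundles of $A$ contain exactly $b$ items with role in $H$. Since $\sum_kc_k=0$, each bundle coordinate has load 1. Consider an order coordinate $(H,\ell,\prec)$, and let $u$ be the element of $A$ in $\Omega_\ell$. Every other $v\in A$ has $f(v)\le\mathrm{rk}(u)$. So the load is at most $1-\theta NR^{\mathrm{rk}(u)}+N\theta R^{\mathrm{rk}(u)}=1$.

Now let $C$ be crowded, and write its number of items of role $\ell$ as $M-1+x_\ell$. Then $x([N])\ge m$. The average of the loads in $(H,+)$ and $(H,-)$ is $(s(M-1)+x(H))/b$, so $x(H)\le s$ for all $H\in\mathcal H$. By (a), all $x_\ell\le1$. Therefore $X:=\{\ell:x_\ell=1\}$ satisfies $|X|\ge x([N])\ge m$ and $|C|\le N(M-1)+|X|$.

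Let $\ell\in X$, and use (b) to choose $H\subseteq X$ containing $\ell$. The loads in $(H,\pm)$ are $1\pm\theta\sum_vC_vR^{\iota(v)}$. Here $v$ ranges over the elements with role in $H$, and $C_v$ is the sum of $c_k$ over the items $(v,k)\in C$. Both loads are at most 1, so the sum vanishes. The $C_v$ are integers of absolute value less than $R$, so all of them vanish. This means that $C$ contains all or none of each of these bundles. Hence the $M$ items of role $\ell$ in $C$ are the bundle of a single element $u_\ell$.

Suppose that $u_\ell$ and $u_{\ell'}$ are not adjacent, for distinct $\ell,\ell'\in X$. Choose $H$ as in (b). By Lemma 1, choose an order with $f(u_{\ell'})>\mathrm{rk}(u_\ell)$. The load in $(H,\ell,\prec)$ is at least
$$1-\theta NR^{\mathrm{rk}(u_\ell)}+\theta R^{\mathrm{rk}(u_\ell)+1}>1,$$
a contradiction. So the elements of $A_C:=\{u_\ell:\ell\in X\}$ are pairwise adjacent, and lie in a common set. $\square$

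Call an $(N,r)$-system *$g$-resistant* if, for every $\alpha\in[0,g]$, any collection of at most $\alpha z$ sets leaves at least
$$\big(e^{-\alpha-3/g}N-2r^2g\big)z$$
elements uncovered. The next lemma is proved in Section 4. What matters is that $r$ is polynomial in $g$ and does not depend on $N$.

**Lemma 3** *There is an absolute integer constant $c_0\geq1$ such that the following holds for all integers $g,N\ge2$, with $r:=g^{c_0}$, and for all $\gamma>0$ and $z_{\min}$.*

*(1) A polynomial-time reduction maps instances of an NP-hard problem to $(N,r)$-systems with $z\ge z_{\min}$. For a yes-instance, at most $z$ sets cover all but $\gamma Nz$ elements. For a no-instance, the system is $g$-resistant.*

*(2) There is a $g$-resistant $(N,r)$-system with $z\ge z_{\min}$ in which all but $\gamma Nz$ elements have a fractional cover of weight at most $z$.*

All our lower bounds are derived from the following theorem.

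**Theorem 3** *Let $g\ge2$ be an integer and $r:=g^{c_0}$. Let $\mathcal H$ be a test family for $(N,m,s,M)$, and put $\rho:=N/m$. Suppose that $m\ge2r^2g^2$ and $g\ge1+\ln\rho$. Then every class containing the instances $I(\mathcal A,\mathcal H)$ of all $(N,r)$-systems has barrier*
$$\Lambda:=1+\frac{\ln\rho-4/g}{1+\rho(M-1)}.$$

**Proof** We first show that $\mathrm{opt}\ge\Lambda z$ for a $g$-resistant system. Consider a partition of the items into $\nu z$ configurations, of which $\alpha z$ are crowded. If $\alpha>g$, then $\nu>g\ge\Lambda$.

Otherwise, the sets $A_C$ of the crowded configurations are disjoint and are covered by at most $\alpha z$ sets of $\mathcal A$. Since $2r^2g\le m/g$, resistance gives
$$\sum_C|A_C|\le\big(N-e^{-\alpha-3/g}N+m/g\big)z.$$
Counting the $NMz$ items by Lemma 2 and dividing by $mz$, we get
$$\rho M\le\nu\rho(M-1)+\rho-\rho e^{-\alpha-3/g}+1/g+(\nu-\alpha).$$
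We have $\rho e^{-y}\ge1+\ln\rho-y$ for all real $y$. Taking $y=\alpha+3/g$ cancels $\alpha$ and leaves
$$(\nu-1)\big(1+\rho(M-1)\big)\ge\ln\rho-4/g.$$
That is, $\nu\ge\Lambda$.

For a yes-instance in Lemma 3(1), use one bin for each of the covering sets and one bin for each remaining item. This gives $\mathrm{opt}\le(1+\gamma NM)z$. For the system of Lemma 3(2), the same argument gives $\mathrm{lp}\le(1+\gamma NM)z$. As $\gamma$ and $z_{\min}$ are arbitrary, parts (1) and (2) of Definition 2 follow.

For part (3), consider a $\rho'$-subset-oblivious algorithm and fix $\varepsilon>0$. Let $I$ come from the system with $z$ pairwise disjoint sets, so that $\mathrm{opt}(I)\le z$. Form $S$ by choosing, independently for each set, one of its $NM$ items uniformly at random.

Each $w^j(S)$ is a sum of $z$ independent variables in $[0,\psi]$, with mean $w^j(I)/(NM)\le z/(NM)$. By Chebyshev's inequality, for large $z$ some outcome has $\max_jw^j(S)\le z/(NM)+\varepsilon z$. No two items of $S$ come from adjacent elements, so $S$ contains no crowded configuration. Thus
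$$\frac z{N(M-1)+m}\le\mathrm{appr}(S)\le\rho'\Big(\frac z{NM}+\varepsilon z\Big)+\varepsilon z+\kappa.$$
Let $z\to\infty$ and then $\varepsilon\to0$. With $a:=1/(1+\rho(M-1))\in(0,1]$, we obtain
$$\rho'\ge a\rho M=a\rho+(1-a)\ge\rho^a.$$
Hence $1+\ln\rho'\ge1+a\ln\rho\ge\Lambda$. $\square$

## 4 Resistant Set Systems

We prove Lemma 3 in two steps. The first gives the coverage bound. The second creates the roles and removes short cycles.

A *block system* has a ground set $U$, partitioned into blocks, and an indexed family $\mathcal S$ of subsets of a common size $n_0$. Put $z_0:=|U|/n_0$. We require that each block meets at most $r$ sets, that there are at most $rz_0$ sets and at most $rz_0$ blocks, and that $n_0$ and the block size depend only on $g$. The system is *sound* if, for all $\alpha\in[0,g]$ and all $y\in[0,1]^{\mathcal S}$ with $\sum_Sy_S\le\alpha z_0$,
$$\frac1{|U|}\sum_{u\in U}\prod_{S\ni u}(1-y_S)\ge e^{-\alpha-1/g}.\tag{3}$$
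The left side is the expected uncovered fraction when each $S$ is selected independently with probability $y_S$.

**Lemma 4** *For a suitable absolute constant $c_0$ and $r=g^{c_0}$, it is NP-hard to distinguish block systems that are partitioned by $z_0$ of their sets from sound ones. Moreover, some sound block system has a fractional cover of weight $z_0$.*

**Proof** The first part follows Feige [9]. Let
$$\beta:=\frac1{10g^2},\qquad q:=10g^2+1,\qquad h:=20qg^3,\qquad\xi:=\frac1{20g^2q^2h^2}.$$
Take a Label Cover instance from Theorem 2, with degrees $D_V$ and $D_W$.

The elements are the tuples $(w,v_1,\dots,v_q,x)$, where $w\in W$, the $v_i$ are neighbors of $w$ (repetitions allowed), and $x:\Sigma_W\to[q]$. The elements with the same $w$ form a block. For $v\in V$ and $a\in\Sigma_V$, the set $S_{v,a}$ contains such a tuple if there is an $i$ with $v_i=v$ and $x(\pi_{vw}(a))=i$.

Each set has size $n_0=D_VD_W^{q-1}q^{|\Sigma_W|}$, and so $z_0=|V|$. A block meets at most $D_W|\Sigma_V|$ sets. There are $|\Sigma_V|z_0$ sets and at most $D_Vz_0$ blocks. Since $1/\xi$ is polynomial in $g$, this is a block system when $c_0$ is large enough.

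If a labeling satisfies all edges, take $S_{v,a}$ for each $v$ with label $a$. A tuple is covered through the index $i=x(\text{label of }w)$. These $z_0$ sets cover $U$, and by their size they partition it.

Suppose that the value is at most $\xi$. Select sets with probabilities $y$, and let $L_v$ be the set of labels $a$ for which $S_{v,a}$ is selected. Choose $(w,v_1,\dots,v_q)$ uniformly, and put $T:=\sum_i|L_{v_i}|$. Each $v_i$ is uniform in $V$, so $\mathbb ET\le q\alpha$ and $\Pr[T>h]\le\beta/2$. Say that indices $i\ne j$ *collide* if $\pi_{v_iw}(L_{v_i})$ and $\pi_{v_jw}(L_{v_j})$ intersect.

For fixed lists, let $p$ be the probability that two given indices collide and both have lists of size at most $h$. Label each $v$ by a random member of $L_v$. Label each $w$ by projecting a fresh random member of the list of a random neighbor. (Empty lists give arbitrary labels.) In expectation this satisfies a fraction at least $p/h^2$ of the edges, so $p\le h^2\xi$.

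It follows that the event $G$ that no indices collide has probability at least $1-\beta/2-q^2h^2\xi=1-\beta$. On $G$, being uncovered forbids one value at each of at most $T$ arguments of $x$. So a uniform $x$ gives an uncovered element with probability at least $(1-1/q)^T\ge e^{-T/(q-1)}$. Note that $q/(q-1)=1+\beta$. By Jensen's inequality conditioned on $G$, the left side of (3) is at least
$$(1-\beta)\exp\Big(-\alpha\,\frac{1+\beta}{1-\beta}\Big)\ge\exp(-\alpha-3\beta g-2\beta)\ge e^{-\alpha-1/g}.$$

For the second part, let $q:=4g^3$. The elements are the $q$-subsets of $[q^2]$, and they form one block. For each $j\in[q^2]$ there is a set consisting of the elements that contain $j$. Then $z_0=q$, and weight $1/q$ on each set is a fractional cover of weight $z_0$. This is a block system if $c_0\ge10$.

If $T$ sets are selected, the uncovered fraction is at least $\max\{0,1-T/(q^2-q)\}^q$. This function of $T$ is convex and non-increasing, and $\mathbb ET\le\alpha q$. So the left side of (3) is at least
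$$\Big(1-\frac\alpha{q-1}\Big)^q\ge\exp\Big(-\alpha-\frac{\alpha(1+\alpha)}{q-1-\alpha}\Big)\ge e^{-\alpha-1/g}.\qquad\square$$

In the second step we use the following facts on negative association [14]. The entries of a uniformly permuted vector are negatively associated. The property is preserved under independent unions, and under taking non-decreasing functions of disjoint groups of variables. It implies $\mathbb E\prod_ie^{-\eta X_i}\le\prod_i\mathbb Ee^{-\eta X_i}$ for $\eta>0$.

**Proof of Lemma 3** Start from a block system of Lemma 4. Color its sets greedily with $n_0r$ colors so that sets meeting a common block have different colors $\chi(S)$. Number the elements of each set, writing $\mathrm{pos}_S(u)\in[n_0]$.

Let $K$ be a large multiple of $n_0$. For each $\ell\in[N]$ and each color $\chi$, take a bijection
$$\sigma_{\ell,\chi}:[n_0]\times[K/n_0]\to[K].$$
Define $\Omega_\ell:=\{\ell\}\times U\times[K/n_0]$, so that $z=Kz_0$. Each $S\in\mathcal S$ gives $K$ new sets, its *copies*, indexed by $[K]$. For every $S\ni u$, the element $(\ell,u,k)$ is placed in copy number $\sigma_{\ell,\chi(S)}(\mathrm{pos}_S(u),k)$ of $S$.

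Every copy has exactly one element of each role, and every element lies in at most $r$ copies. Different copies of one set are disjoint. We show that, for large $K$, independent uniform bijections have two properties with positive probability, simultaneously for all inputs.

*Short cycles.* A short cycle consists of $p\in\{2,3\}$ distinct copies $A_1,\dots,A_p$ and distinct elements $(\ell_i,u_i,k_i)\in A_i\cap A_{i+1}$, with indices modulo $p$. The underlying sets $S_i$ are distinct and pairwise intersecting, so their colors $\chi_i$ are distinct. The roles $\ell_i$ are distinct too, since any two of these elements share a copy.

The *type* of the cycle records the colors, the roles, and the positions $a_i:=\mathrm{pos}_{S_i}(u_{i-1})$ and $a_i':=\mathrm{pos}_{S_i}(u_i)$. The number $\Theta$ of possible types depends only on $g$ and $N$. A cycle yields a solution $(k_1,\dots,k_p)$ of the equations
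$$\sigma_{\ell_{i-1},\chi_i}(a_i,k_{i-1})=\sigma_{\ell_i,\chi_i}(a_i',k_i)\qquad(i=1,\dots,p).$$
These equations involve $2p$ different bijections, so a given tuple satisfies them with probability $K^{-p}$. Each type therefore has at most one solution in expectation. With probability at least $1/2$, all types together have at most $2\Theta$ solutions. A type and a solution determine the index of the copy $A_1$. In that event, at most $2\Theta$ copies of each set lie on short cycles.

*Coverage.* The *type* of a block lists, for each of its elements $u$, the pairs $(\chi(S),\mathrm{pos}_S(u))$ with $S\ni u$. The number of possible types depends only on $g$. A type involves at most $r$ colors. It lists no pair twice, and no color twice for the same element.

Fix a type, and a set $Y_\chi\subseteq[K]$ of selected indices for each of its colors. Let $X$ be the number of triples $(\ell,u,k)$, with $u$ in the block, that lie in no selected copy. Then
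$$\mathbb EX=\frac{NK}{n_0}\sum_u\prod_{S\ni u}\Big(1-\frac{|Y_{\chi(S)}|}K\Big).$$
The indicators of the events $\sigma_{\ell,\chi}(a,k)\notin Y_\chi$ are negatively associated, and $X$ is a sum of products over disjoint groups of them. With $\eta:=1/g$, it follows that
$$\mathbb Ee^{-\eta X}\le\exp\big(-(1-e^{-\eta})\mathbb EX\big)\le\exp\big(-\eta(1-\eta)\mathbb EX\big).$$
By Markov's inequality, the bound
$$X\ge(1-1/g)\,\mathbb EX-2rgK\tag{4}$$
fails with probability at most $e^{-2rK}$. There are at most $2^{rK}$ choices of the sets $Y_\chi$. So, for large $K$, with probability above $1/2$ inequality (4) holds for all types and all choices.

Fix bijections with both properties, with $K$ also so large that $2\Theta r/K\le\gamma$ and $K\ge z_{\min}$. They form a finite table that does not depend on the input, so the reduction is deterministic. Delete all copies that lie on short cycles. At most $2\Theta rz_0\le\gamma z$ copies are deleted.

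What remains is an $(N,r)$-system. To see this, take pairwise adjacent elements, and a set $A$ containing two of them, $u$ and $v$. If a third one were outside $A$, the sets joining it to $u$ and to $v$ would form a short cycle with $A$.

For resistance, select at most $\alpha z$ copies, and let $y_S$ be the selected fraction of the copies of $S$. Then $\sum_Sy_S\le\alpha z_0$. If the block system is sound, summing (4) over the blocks and using (3) shows that at least
$$(1-1/g)e^{-\alpha-1/g}Nz-2rgK\cdot rz_0\ge\big(e^{-\alpha-3/g}N-2r^2g\big)z$$
elements are uncovered.

Finally, given an integral or fractional cover of $U$ of weight $z_0$, assign to each remaining copy the weight of its underlying set. The total weight is at most $z$. Every element is covered, except possibly the at most $\gamma Nz$ elements of deleted copies. $\square$

## 5 The Exact Threshold for $d$ Dominant Resources

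An instance of $D$-Dim Vector Packing has *$d$ dominant resources* if every item has a largest entry among its first $d$ coordinates. The upper bound for this class is the argument of [5, Lemma 3], which we recall because it does not use $D=d$.

**Lemma 5** *For fixed $D\ge d$ and $\varepsilon>0$, the instances with $d$ dominant resources have an explicit $(d+\varepsilon)$-subset-oblivious algorithm.*

**Proof** By [5, Lemma 2] and its proof, 1-Dim Bin Packing has an explicit $(1+\varepsilon/d)$-subset-oblivious algorithm. Split the items into $d$ classes according to the position of a largest entry, and run this algorithm on each class with sizes $\|t_i\|$. The resulting bins are feasible in all $D$ coordinates.

Extend the weights of each class by zeros. The items of one class in a configuration have total size at most 1, so Property (i) holds with $\psi=1$. Adding the $d$ inequalities (iii) gives the ratio $d+\varepsilon$. $\square$

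**Theorem 4** *Let $d\ge2$ and $\varepsilon>0$. For every fixed $D$, $D$-Dim Vector Packing with $d$ dominant resources can be solved in polynomial time with $(1+\ln d+\varepsilon)\,\mathrm{lp}(I)+O(1)$ bins. If $D$ is sufficiently large in terms of $d$ and $\varepsilon$, the class has barrier $1+\ln d-\varepsilon$.*

**Proof** The first claim follows from Lemma 5 and Theorem 1. For the second, take an integer $g\ge\max\{1+\ln d,\,5/\varepsilon\}$, and set
$$r:=g^{c_0},\qquad s:=2r^2g^2,\qquad m:=s+1,\qquad N:=ds,\qquad M:=1.$$
Let $\mathcal H$ consist of all $s$-subsets of $[N]$. Property (b) is immediate.

For Property (a), let $x\ge0$ have sum at least $s+1$ and an entry at least 2, and let $H$ index its $s$ largest entries. If these are all positive, then $x(H)\ge s+1$. If not, $H$ contains the support of $x$, and again $x(H)\ge s+1$.

Partition $[N]$ into $s$-sets $H_1,\dots,H_d$, and list the coordinates $(H_1,+),\dots,(H_d,+)$ first. Every item has entry $1/s$ in one of them, and by (2) no entry is larger. So the instances $I(\mathcal A,\mathcal H)$ have $d$ dominant resources. Their dimension depends only on $d$ and $\varepsilon$, and can be raised by adding zero coordinates. Theorem 3 gives the barrier
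$$1+\ln\frac{ds}{s+1}-\frac4g\ge1+\ln d-\frac5g.\qquad\square$$

## 6 Improved Approximation for Bounded Entries

In this section $d$ and $\delta\in(0,1]$ are fixed, and
$$B:=\lceil1/\delta\rceil,\qquad B_0:=\lfloor1/\delta\rfloor,\qquad\rho_0:=(1+1/B_0)\,d^{1/B}.$$
Rounding up the items is harmless for a bin with some free room in every coordinate, and also for a bin with at most $B_0$ items. The next lemma says, in dual form, that using only such bins loses a factor of about $\rho_0$.

**Lemma 6** *For every $\varepsilon>0$ there is $\sigma>0$ with the following property. Let $C$ be a configuration of a $\delta$-bounded instance, with weights $0\le v_i\le1/B_0$. Suppose that $v(P)\le1$ for every $P\subseteq C$ whose load is at most $1-\sigma$ in all coordinates. Then $v(C)\le\rho_0+\varepsilon$.*

**Proof** Let $\tau:=(1-(B-1)\delta)/(B+1)$, which is positive, and take $\sigma<\min\{\tau,1/4\}$. Form $Q\subseteq C$ by keeping each item independently with probability $p:=d^{-1/B}$. Call a coordinate *tight* if the load of $Q$ in it exceeds $1-\sigma$.

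Fix a coordinate. It can be tight only if the load of $C$ exceeds $1-\tau$. In that case, greedily form $B-1$ disjoint groups of items, each with load in $[\tau,\tau+\delta)$. The remaining items have load more than $1-\tau-(B-1)(\tau+\delta)=\tau$, and form a $B$-th group.

If the coordinate is tight, $C\setminus Q$ has load less than $\sigma$. So $Q$ keeps more than a fraction $1-\sigma/\tau$ of the load of every group. By Markov's inequality and the independence of the groups, this has probability at most
$$\Big(\frac p{1-\sigma/\tau}\Big)^B=\frac\phi d,\qquad\text{where }\phi:=(1-\sigma/\tau)^{-B}.$$
The expected number of tight coordinates is therefore at most $\phi$.

For each tight coordinate we choose a subset of $Q$ with load at least $\sigma$ in that coordinate and weight at most $1/B_0+4\sigma v(C)$. If some item of $Q$ has entry at least $\sigma$, we take that item. Otherwise $Q$ contains at least $(1-2\sigma)/(2\sigma)\ge1/(4\sigma)$ disjoint groups with load in $[\sigma,2\sigma)$, and we take the one of least weight.

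Removing the chosen subsets from $Q$ leaves load at most $1-\sigma$ everywhere, and hence weight at most 1. Taking expectations,
$$p\,v(C)-\phi\,\big(1/B_0+4\sigma v(C)\big)\le1.$$
For small $\sigma$ this gives $v(C)\le(1+\phi/B_0)/(p-4\sigma\phi)$, which tends to $\rho_0$ as $\sigma\to0$. $\square$

**Lemma 7** *For every $\varepsilon>0$, $\delta$-bounded $d$-Dim Vector Packing has an explicit $(\rho_0+\varepsilon)$-subset-oblivious algorithm.*

**Proof** Take $\sigma$ from Lemma 6 for accuracy $\varepsilon/2$. Choose $\zeta$, the reciprocal of an integer, with $\zeta\le\sigma/(2d)$ and $(\rho_0+\varepsilon/2)/(1-\zeta)\le\rho_0+\varepsilon$. Choose $\lambda$, the reciprocal of a multiple of $B_0$, with $(1+1/\zeta)^d\lambda\le\sigma/2$. We ignore zero items, and give every other item a *type* $a(i)\in[0,1/B_0]^d$ and a *mass* $\mu_i\le1$.

- If $\|t_i\|\ge\zeta\lambda$, the item is *large*. Its type is $t_i$ with the entries rounded up to multiples of $\zeta^2\lambda$, and $\mu_i:=1$.
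- Otherwise the item is *small*. Its type is obtained by rounding the entries of $t_i/\|t_i\|$ up to multiples of $\zeta$ and multiplying by $\lambda$. Its mass is $\mu_i:=\|t_i\|/\lambda<\zeta$.

Large and small types are regarded as distinct. There are constantly many types, of which at most $(1+1/\zeta)^d$ are small. In both cases, coordinate by coordinate,
$$t_i\le\mu_i\,a(i)\le t_i+\zeta\|t_i\|\mathbf 1.\tag{5}$$
A *pattern* is a non-negative integer vector $c$, indexed by the types, with $\sum_ac_a\,a\le\mathbf 1$. Every type has an entry at least $\zeta\lambda$, so there are constantly many patterns. For $S\subseteq I$, let $n_a(S)$ be the total mass of its items of type $a$. Consider the dual pair of LPs
$$\min\Big\{\sum_cx_c:\ \sum_cc_ax_c\ge n_a(S)\ \forall a,\ x\ge0\Big\}=\max\Big\{\sum_an_a(S)y_a:\ \sum_ac_ay_a\le1\ \forall c,\ y\ge0\Big\}.\tag{6}$$

The algorithm groups the small items of each type by Next Fit, with capacity 1 for the masses. Type $a$ produces at most $n_a(S)/(1-\zeta)+1$ groups. By (5), each group and each large item fits in a slot whose size is its type. The algorithm solves (6), opens $\lceil x_c/(1-\zeta)\rceil$ bins with pattern $c$, and opens one more bin per type. Thus $\mathrm{appr}(S)$ is at most $1/(1-\zeta)$ times the value of (6), plus a constant.

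As in [5], the weights come from the vertices of the dual polytope, which does not depend on $S$. For each of its constantly many vertices $y$, put $v_i:=\mu_iy_{a(i)}$. We check the hypotheses of Lemma 6.

First, $B_0$ copies of any type form a pattern, so $v_i\le1/B_0$. Next, let $P$ have load at most $1-\sigma$ in all coordinates, and put $c_a:=\lceil n_a(P)\rceil$. Only small types are affected by the ceiling, and $\sum_{i\in P}\|t_i\|\le d$. By (5), every entry of $\sum_ac_a\,a$ is at most
$$1-\sigma+\zeta d+(1+1/\zeta)^d\lambda\le1.$$
So $c$ is a pattern, and $v(P)\le\sum_ac_ay_a\le1$.

By Lemma 6, the vectors $v/(\rho_0+\varepsilon/2)$ satisfy Property (i) with $\psi=1$. The value of (6) is the maximum of $v(S)$ over the vertices, which gives Property (iii). $\square$

Note that $\ln\rho_0<(\ln d)/B+1/B_0$ and $B_0\ge B/2$. Lemma 7 and Theorem 1, with a sufficiently small $\varepsilon$, now give:

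**Theorem 5** *For fixed $d$ and $\delta$, with $B=\lceil1/\delta\rceil$, a deterministic polynomial-time algorithm packs every $\delta$-bounded instance of $d$-Dim Vector Packing into*
$$\Big(1+\frac{\ln d+2}B\Big)\mathrm{lp}(I)+O(1)$$
*bins. If $\delta=1/B$, the constant 2 can be replaced by 1.*

## 7 A Matching Lower Bound for Bounded Entries

The family of all $s$-subsets used in Section 5 is too large for our present purpose. We need a test family of size not much more than $\rho^s$. In particular, when $\rho$ is large we cannot afford an extra factor of $N$.

**Lemma 8** *Suppose that $2s^2\le m\le N$, and that $M=1$ or $N\le2m$. Then there is a test family for $(N,m,s,M)$ of size $O(m^4\rho^s\ln N)$, where $\rho=N/m$.*

**Proof** Let $H$ be a uniformly random $s$-subset of $[N]$. We bound from below the probability that $H$ meets a given requirement of Definition 4, and then count the requirements.

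In (b) we may assume $|X|=m$. There are at most $N^m$ such requirements, and each is met with probability
$$p_0:=\frac{\binom{m-2}{s-1}}{\binom Ns}\ge\frac sN\Big(\frac{m-s}N\Big)^{s-1}\ge\frac{\rho^{-s}}m\Big(1-\frac sm\Big)^s\ge\frac{\rho^{-s}}{2m}.$$
Also $p_0\le s/N$.

In (a) we may lower entries until $x([N])=m$, keeping an entry at least 2. If $M=1$ we also keep $x\ge0$, so there are at most $N^m$ requirements. If $M\ge2$ we allow arbitrary integer entries. A requirement then depends only on the threshold function that $x(H)>s$ defines on $\{0,1\}^N$. There are at most $2^{N^2}\le2^{4m^2}$ threshold functions of $N\geq2$ variables [18].

Fix such an $x$, with largest entry $h\ge2$, and let
$$\Phi(x):=\mathbb E\max\{0,x(H)-s\}.$$
Since $x(H)\le sh$, we have $\Pr[x(H)>s]\ge\Phi(x)/(sh)$.

Suppose first that $h\le4s$. The $j$ largest entries of $x$ sum to at least $j+1$ if they are all positive, and to at least $m$ otherwise. So $x$ majorizes the vector $x^*$ that has one entry 2, $m-2$ entries 1, and all other entries 0. Hence $x^*$ is a convex combination of permutations of $x$ [17]. As $\Phi$ is convex and symmetric, $\Phi(x)\ge\Phi(x^*)=p_0$.

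Suppose now that $h>4s$. Conditioned on $H$ containing a fixed position of value $h$, the mean of $x(H)$ is $h+(s-1)(m-h)/(N-1)\ge h/2$. Therefore $\Phi(x)\ge(s/N)(h/2-s)\ge p_0h/4$.

In both cases $\Pr[x(H)>s]\ge p_0/(4s^2)$. The logarithm of the total number of requirements is $O(m^2\ln N)$. By the union bound, $O(s^2p_0^{-1}m^2\ln N)=O(m^4\rho^s\ln N)$ independent samples meet all of them with positive probability. $\square$

**Theorem 6** *There are absolute constants $C$ and $d_0$ such that, for all $d\ge d_0$ and all $\delta\in(0,1]$, with $B=\lceil1/\delta\rceil$, $\delta$-bounded $d$-Dim Vector Packing has barrier*
$$1+\frac{\ln d-C\ln\ln d}B.$$

**Proof** Let $L:=\lceil\ln d\rceil$, $g:=L^3$, $r:=g^{c_0}$ and $m:=2r^2g^2$. We choose $s$ and $M$ according to the size of $B$.

- If $B\le L^3$, let $s:=B$ and $M:=1$.
- If $B>L^3$, let $s:=L^2$ and $M:=\lfloor B/s\rfloor+1$. Then $B+1\le sM\le(1+1/L)B$.

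In both cases $s\le g$, so $m\ge2s^2$. By (2), all entries will be at most $1/B\le\delta$. For a constant $C'\ge0$ chosen below, set
$$N:=\big\lfloor m\,(d/L^{C'})^{1/s}\big\rfloor,\qquad\rho:=N/m.$$
Since $(1-1/m)^s\ge1/2$, for large $d$ we have
$$1<\frac d{2L^{C'}}\le\rho^s\le\frac d{L^{C'}}.\tag{7}$$
In particular $m\le N\le md$ and $1+\ln\rho\le g$. In the second case $\rho\le d^{1/L^2}\le e^{1/L}\le2$. So Lemma 8 applies in both cases.

The quantities $s$, $r$, $m$ and $\ln N$ are bounded by polynomials in $L$ that depend on neither $B$ nor $C'$. By (1) and Lemma 8, the dimension is at most $\rho^s$ times an absolute power of $L$. Let $C'$ be that exponent. By (7) the dimension is at most $d$, and we pad with zero coordinates.

Theorem 3 gives a barrier $\Lambda$ with
$$\Lambda-1=\frac{s\ln\rho-4s/g}{s\,(1+\rho(M-1))}.$$
By (7), the numerator is at least $\Delta:=\ln d-C'\ln L-5$, and $0\le\Delta\le L$ for large $d$. The denominator equals $B$ in the first case, and is at most $\rho sM\le e^{2/L}B$ in the second. Hence
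$$\Lambda-1\ge\frac{\Delta e^{-2/L}}B\ge\frac{\Delta-2}B,$$
which proves the theorem. $\square$

**Corollary 1** *For every real $\rho>1$ and every $\varepsilon>0$ there are integers $d$ and $B$ such that $(1/B)$-bounded $d$-Dim Vector Packing has an explicit $\rho$-subset-oblivious algorithm, a PTAS for its configuration LP, and barrier $1+\ln\rho-\varepsilon$.*

**Proof** Take $d:=\lfloor\rho^B/e\rfloor$. Then $(1+1/B)d^{1/B}<(ed)^{1/B}\le\rho$, so Lemma 7 gives the algorithm. The barrier of Theorem 6 is $1+\ln\rho-O((\ln B)/B)$ as $B\to\infty$. $\square$

Table 1 collects the bounds.

| Class | Algorithm | Barrier |
|---|---|---|
| $d\ge2$ dominant resources among $D$ | $1+\ln d+\varepsilon$ [5] | $1+\ln d-\varepsilon$, for $D\ge D(d,\varepsilon)$ |
| entries at most $1/B$ | $1+(\ln d+1)/B$ | $1+(\ln d-C\ln\ln d)/B$, for $d\ge d_0$ |
| entries at most $\delta$, with $B=\lceil1/\delta\rceil$ | $1+(\ln d+2)/B$ | $1+(\ln d-C\ln\ln d)/B$, for $d\ge d_0$ |

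Table 1: Asymptotic upper and lower bounds in fixed dimension.

## 8 Final Remarks

By Corollary 1, unless P=NP, no general method can derive a guarantee below $1+\ln\rho$ from the two inputs of R&A. This applies equally to re-solving the LP, to dependent rounding and to stronger relaxations. Improvements such as those of [15] must use further features of the problem at hand.

Part (3) of the barriers rules out boosting without any complexity assumption. With two dominant resources and enough other ones, R&A has guarantee close to $1.693\ldots$, yet every subset-oblivious algorithm has ratio close to 2 or larger. Thus R&A is not subset oblivious with its own guarantee.

Two questions remain. For bounded entries, our bounds differ by $O((\ln\ln d)/B)$, and Theorem 6 says nothing about small $d$. In particular, we do not determine the lower-order term for unrestricted Vector Packing. Our construction also needs many coordinates, so it gives no lower bound for 2-Dim Bin Packing, where the guarantee $1.525\ldots$ of [5] has already been improved [7].
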